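\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\title{An exact 20-60-20 Rule for non-Gaussian populations\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaworski and Pitera showed that a normal population, split by a linear benchmark in a ratio close to 20/60/20, has the same covariance matrix in all three groups. We obtain the same exact equality without normality, at the price of a small correction of the benchmark. We assume that the standardised $n$-dimensional population satisfies a Poincar\'e inequality and that its log-density has a bounded Hessian. Let $\beta$ be Mardia's skewness. If $(1+\beta)/n$ is small, then most linear benchmarks can be changed uniformly by $O(\sqrt{(1+\beta)/n})$ so that the three matrices coincide, and the outer groups then have probability $0.198\ldots+O((1+\beta)/n)$. For groups of probability bounded from below, this order of the correction cannot be improved in general, a vanishing correction exists for most benchmarks if and only if $\beta=o(n)$, and no other limiting ratio is possible for them. Under the Poincar\'e inequality alone, we also determine the imbalance left by a typical uncorrected benchmark.

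\smallskip
\noindent{\small{\bf Keywords:} 20-60-20 Rule, conditional covariance matrix, Poincar\'e inequality, log-concave distribution, random projection, multivariate skewness.\\[.4em]
{\bf MSC2020:} 60E05, 62H05, 60F05, 60E15.}
\end{abstract}

\section*{Introduction}

A popular piece of management advice is to rank a population by one score and to treat separately the bottom fifth, the top fifth and everybody else. Jaworski and Pitera \cite[Theorem~1]{JP16} found a mathematical reason for these proportions. If a normal vector is split symmetrically into three groups by a linear benchmark, then the three conditional covariance matrices are equal precisely when each outer group has probability $q_*=0.198089\ldots$.

Later versions of this theorem keep the normal distribution. In \cite{JP17} it is extended to any number of groups. Elliptical vectors are treated there too, but with correlation matrices and with a ratio that depends on the generator. Bieniek, Jelito and Pitera \cite{BJP26} show that, for normal vectors, two large classes of dispersion measures admit no other three-group ratio. The failure of the equality is used as evidence against normality \cite{JelP21,Woz24}.

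The empirical rule, however, is applied to populations that have no reason to be normal. Does the balance survive, and is it attained at the same ratio? We answer this for populations described by many features, under a Poincar\'e inequality and a bound on the Hessian of the log-density. No independence or ellipticity is needed. If Mardia's skewness $\beta$ is $o(n)$, then for most linear benchmarks a smooth, uniformly small correction makes the three $n\times n$ covariance matrices \emph{exactly} equal. The ratio is forced to be close to the normal one, and the condition on $\beta$ is necessary. For a centrally symmetric population the correction is $O(n^{-1/2})$ and the ratio is within $O(1/n)$ of the normal one.

The closest results outside the normal class concern random projections. Hall and Li \cite{HL93} showed that conditional means given a typical projection are nearly linear. Leeb \cite{Leeb13} and Steinberger and Leeb \cite{SL18} showed that conditional covariance matrices are nearly constant in the operator norm. They condition on the value of the projection and use moment and density assumptions different from ours. For the law of the projection itself, Bobkov, Chistyakov and G\"otze \cite{BCG20} obtained the Kolmogorov rate $(\log n)/n$ under a Poincar\'e inequality, and Klartag \cite{Kla26} removed the logarithm in the log-concave case.

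Approximation in the operator norm does not lead to exact balance. Section~\ref{S:examples} gives a population for which it holds, although no small correction balances a typical benchmark. We need an expansion in the Frobenius norm, where the skewness appears as a main term. We then have to solve $n(n+1)$ nonlinear equations whose linearisation is degenerate. For the expansion we follow the Fourier approach of \cite{BCG20}, and we bound Appell polynomials by iterating the Poincar\'e inequality, an idea used by Liu and Li \cite{LL22} for clustering.

Section~\ref{S:prelim} fixes the notation and Section~\ref{S:balance} defines the balance for corrected benchmarks. The main result, Theorem~\ref{th:1}, is stated and proved in Section~\ref{S:main}. Section~\ref{S:linear} deals with uncorrected benchmarks under the Poincar\'e inequality alone. Section~\ref{S:examples} discusses sharpness.

\section{Preliminaries}\label{S:prelim}

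Let $n\geq2$ and let $X$ be a random vector in $\bR^n$ with density $\rho$. Invertible affine maps preserve the equality of conditional covariance matrices, so we assume that $\bE X=0$ and $\Cov X=I$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, which for matrices is the Frobenius norm, and $\|\cdot\|_{\op}$ for the operator norm. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\Var g(X)\leq L\,\bE|\nabla g(X)|^2$ for every locally Lipschitz $g$.
\item[(A2)] $\rho=e^{-V}$, where $V\in C^2(\bR^n)$ and $\|\nabla^2V\|_{\op}\leq K$ everywhere.
\end{itemize}
We use three standard consequences of (A1); see \cite{BCG23}. It holds with the same constant for a pair $(X,X')$ of independent copies. A $1$-Lipschitz function of $X$ deviates from its mean by more than $r$ with probability at most $Ce^{-cr}$. For $p\geq2$,
\begin{equation}\label{eq:Lp}
\bE|g(X)-\bE g(X)|^p\leq C_p\,\bE|\nabla g(X)|^p .
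\end{equation}
Mardia's skewness \cite{Mar70} is $\beta:=\sum_{i,j,k}(\bE X_iX_jX_k)^2$. It vanishes if $X$ is centrally symmetric.

For a unit vector $\theta$ we put
\[
Y:=\langle\theta,X\rangle,\qquad U:=X-Y\theta,\qquad T_\theta:=\bE[Y\,XX^T].
\]
The symbols $\bP$ and $\bE$ always refer to a fixed $\theta$, and $\bE[W;A]:=\bE[W1_A]$. The average over $\theta$ uniform on the unit sphere is denoted by $\bE_\theta$.

We fix $\delta\in(0,0.1]$ and consider ratios in the set
\[
\cQ:=\{\bq=(q_1,q_2):\ q_1\geq\delta,\ q_2\geq\delta,\ 1-q_1-q_2\geq\delta\}.
\]
Positive constants $C,c$ depend only on $L$, on $\delta$ and, where (A2) is assumed, on $K$. They never depend on $n$ or $\theta$. Any further dependence is shown by a subscript. We write $A=O(b)$ if $|A|\leq Cb$, and
\[
A=\cO(b)\quad\text{if}\quad (\bE_\theta|A|^p)^{1/p}\leq C_p\,b\ \text{ for every }p\geq2 .
\]
By H\"older's inequality such bounds can be multiplied. The letter $R$ stands for a nonnegative function of $\theta$ with $R=\cO(1)$, which may change from line to line. Thus the directions with $R>r$ have measure at most $C_pr^{-p}$, for every $p\geq 2$.

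Finally, $Z$ is a standard normal variable independent of $X$, with distribution function $\Phi$ and density $\phi$.

\section{The corrected balance}\label{S:balance}

A \emph{benchmark} is a real Borel function $S$ of $X$. Two thresholds $s_1<s_2$ define the groups
\[
A_1=\{S\leq s_1\},\qquad A_2=\{s_1<S\leq s_2\},\qquad A_3=\{S>s_2\},
\]
and we call $\bq=(\bP[A_1],\bP[A_3])$ the \emph{ratio} of the split. The following notion is that of \cite{JP16}, except that $S$ need not be linear.

\begin{definition}
A benchmark $S$ achieves \emph{global balance} at the ratio $\bq$ if it has a split with this ratio such that
\[
\Cov[X\mid A_1]=\Cov[X\mid A_2]=\Cov[X\mid A_3].
\]
\end{definition}

Some restriction on $S$ is needed. By Lyapunov's convexity theorem, every population with a density and finite variance has balanced partitions with any prescribed ratio, but they need not be related to a given score. We require that no individual score is changed by much.

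\begin{definition}
A \emph{correction} of the linear benchmark $Y$ is a benchmark $Y+h(X)$. Its \emph{size} is $\sup|h|$.
\end{definition}

Let $B_1,B_2,B_3$ be the groups of $Y$ itself at the ratio $\bq$. We measure their imbalance by
\[
\Delta_F(\bq):=\max_{i,j}\big|\Cov[X\mid B_i]-\Cov[X\mid B_j]\big| .
\]
We define $\Delta_{\op}(\bq)$ in the same way with the operator norm, and $\Delta_Y(\bq)$ with the numbers $\Var[Y\mid B_i]$ in place of the matrices. Clearly $\Delta_Y\leq\Delta_{\op}\leq\Delta_F$.

Let $m_i(\bq)$ and $v_i(\bq)$ be the mean and variance of $Z$ on its $i$-th group at the ratio $\bq$. Put $\bq_*=(q_*,q_*)$ and $z=-\Phi^{-1}(q_*)\approx0.848$. By \cite[Lemma~2]{JP16}, the three numbers $v_i(\bq_*)$ are equal and $zq_*=\phi(z)(1-2q_*)$. Hence the means $m_i(\bq_*)$ are $-m,0,m$, where
\begin{equation}\label{eq:m}
m=\frac{\phi(z)}{q_*}=\frac{z}{1-2q_*}\approx1.405 .
\end{equation}

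\section{The 20/60/20 principle without normality}\label{S:main}

\begin{theorem}\label{th:1}
Let $X$ satisfy {\rm(A1)} and {\rm(A2)}, and let $\eps_n:=\sqrt{(1+\beta)/n}$. There is a function $R=\cO(1)$ such that the following holds for every unit vector $\theta$.
\begin{enumerate}
\item[(a)] If $R\eps_n\leq1$, then there are a smooth function $h$ and a ratio $\bq\in\cQ$ such that $Y+h(X)$ achieves global balance at $\bq$, and
\[
\sup|h|+\big(\bE|\nabla h(X)|^2\big)^{1/2}\leq R\eps_n,\qquad |\bq-\bq_*|\leq R^2\eps_n^2 .
\]
\item[(b)] If any correction of $Y$ of size $w$ achieves global balance at a ratio $\bq\in\cQ$, then
\[
|\bq-\bq_*|\leq Cw^2+\frac Rn,\qquad w\geq c\sqrt{\frac\beta n}-\frac R{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

To read the theorem, let $n\to\infty$ with $L$, $K$ and $\delta$ fixed. Then corrections of size $o(1)$ achieve global balance, for a proportion $1-o(1)$ of directions, if and only if $\beta=o(n)$. Outside a proportion $o(1)$ of directions, their ratios must tend to $\bq_*$. If $X$ is centrally symmetric, the directions excluded in (a) have measure smaller than any power of $1/n$.

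The proof rests on five lemmas. The first three describe the uncorrected benchmark, and the last two construct the correction. We begin with a quantitative form of the uniqueness of $\bq_*$.

\begin{lemma}\label{lm:normal}
The map $F(\bq)=(v_1(\bq)-v_2(\bq),\,v_3(\bq)-v_2(\bq))$ has an invertible derivative at $\bq_*$, and $|F(\bq)|\geq c|\bq-\bq_*|$ on $\cQ$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:normal}]
Let $W$ have the law of $b-Z$ given $a<Z\leq b$, where $-\infty\leq a<b<\infty$. The derivative of $\Var W$ with respect to $\Phi(b)$ is $((\bE W)^2-\Var W)/(\Phi(b)-\Phi(a))$. The survival function of $W$ is log-concave and equals $1$ at $0$, so $\bP[W>s+t]\leq\bP[W>s]\,\bP[W>t]$. This is not an identity, since $W$ is not exponential. Integrating over $s,t>0$ gives $\bE W^2<2(\bE W)^2$, so the derivative is positive. The lower endpoint is treated by reflection.

Thus $v_1$ has a positive derivative in $q_1$, $v_3$ has a positive derivative in $q_2$, and both partial derivatives of $v_2$ are negative. On the compact set $\cQ$ we get
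\[
F'=\begin{pmatrix}a_1+a_3&a_4\\ a_3&a_2+a_4\end{pmatrix},\qquad a_1,\dots,a_4\in[c,C],
\]
with determinant $a_1a_2+a_1a_4+a_2a_3$. The average of $F'$ over the segment from $\bq_*$ to $\bq$ has the same form, hence a bounded inverse. As $F(\bq_*)=0$, the claim follows.
\end{proof}

Next we compute the truncated moments of $X$. Let $\chi(y):=\max(-z,\min(y,z))$. Estimates \eqref{eq:E0} and \eqref{eq:E1} below are of the kind studied in \cite{BCG20,Kla26} and \cite{HL93}, and they come out of the same computation as \eqref{eq:E2} and \eqref{eq:E3}.

\begin{lemma}\label{lm:moments}
Assume {\rm(A1)}. Then $|T_\theta|\leq2L$ for all $\theta$, and
\begin{align}
\sup_x\big|\bE[Y^l;Y\leq x]-\bE[Z^l;Z\leq x]\big|&=\cO(n^{-1}),\quad l=0,1,2,\label{eq:E0}\\
\sup_x\big|\bE[X;Y\leq x]-\bE[Z;Z\leq x]\,\theta\big|&=\cO(n^{-1/2}),\label{eq:E1}\\
\sup_x\big|\bE[XX^T-I;Y\leq x]-\bE[ZT_\theta+(Z^2-1)\theta\theta^T;Z\leq x]\big|&=\cO(n^{-1/2}),\label{eq:E2}\\
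\bE[U\chi(Y)]&=\cO(n^{-1}).\label{eq:E3}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:moments}]
\emph{Step 1: polynomials on the sphere.} For a symmetric tensor $B$, let $B(\theta^k)$ be its contraction with $\theta$ in $k$ indices. Let $\tr B$ be its trace over one pair of indices, so that $|\tr B|\leq\sqrt n|B|$. For $1\leq k\leq10$,
\begin{equation}\label{eq:sphere}
B(\theta^k)=\cO\Big(n^{-k/2}\max_{0\leq j\leq k/2}|\tr^jB|\Big)=\cO\big(n^{-\lceil k/2\rceil/2}|B|\big).
\end{equation}
Indeed, let $B$ have order $k$ and let $G$ be a standard normal vector. Wick's formula bounds the second moment of $B(G^k)$ by $C\max_j|\tr^jB|^2$. By hypercontractivity its $L^p$ norm is at most $(p-1)^{k/2}$ times its $L^2$ norm \cite{Jan97}. Now write $G=|G|\theta$ with independent factors, and note that $|G|^k$ has $L^p$ norm at least $n^{k/2}$. If free indices remain, apply this to each entry and use Minkowski's inequality.

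\emph{Step 2: cumulants.} Iterating (A1) gives
\begin{equation}\label{eq:iter}
\bE|g(X)|^2\leq L^k\,\bE|\nabla^kg(X)|^2\qquad\text{if }\ \bE\nabla^jg(X)=0\ \text{ for }0\leq j<k .
\end{equation}
For small $\xi$, define the cumulant tensors $\kappa_k$ and the Appell polynomials $P_k$ by
\[
\Lambda(\xi):=\log\bE e^{\langle\xi,X\rangle}=\sum_{k\geq2}\frac{\kappa_k(\xi^k)}{k!},\qquad
e^{\langle\xi,x\rangle-\Lambda(\xi)}=\sum_{k\geq0}P_k(\xi,x).
\]
Here $P_k(\xi,x)=\langle\tilde P_k(x),\xi^{\otimes k}\rangle$ for a symmetric tensor $\tilde P_k(x)$. We have $P_0=1$, and for $k\geq1$ we have $\bE P_k(\xi,X)=0$ and $\nabla_xP_k=\xi P_{k-1}$. Multiplying the generating function by $X$ or $XX^T$ and taking expectations gives $\nabla\Lambda$ or $\nabla^2\Lambda+\nabla\Lambda\nabla\Lambda^T$, respectively. So for $k\geq1$
\begin{equation}\label{eq:coef}
\bE[XP_k(\theta,X)]=\frac{\kappa_{k+1}(\theta^k)}{k!},\qquad \bE[(XX^T-I)P_k(\theta,X)]=\frac{M_k}{k!},
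\end{equation}
where
\[
M_k=\kappa_{k+2}(\theta^k)+\sum_{j=1}^{k-1}\binom kj\kappa_{j+1}(\theta^j)\,\kappa_{k-j+1}(\theta^{k-j})^T .
\]
By \eqref{eq:iter}, $\bE\langle\tilde P_k(X),B\rangle^2\leq L^k|B|^2$ for symmetric $B$. With \eqref{eq:coef} and the Cauchy--Schwarz inequality, this gives $|\kappa_{k+1}(e)|\leq k!L^{k/2}$ for every unit vector $e$. In particular $|T_\theta|=|\kappa_3(\theta)|\leq2L$, $|\tr\kappa_3|\leq C\sqrt n$, and $|\kappa_k|\leq C\sqrt n$ for $k\leq10$. For a symmetric matrix $M$, (A1) also gives
\[
\langle\tr\kappa_4,M\rangle=\Cov[|X|^2,X^TMX]-2\tr M\leq(4L+2)\sqrt n\,|M| .
\]
Hence $|\tr\kappa_4|\leq C\sqrt n$ and $|\tr^2\kappa_4|\leq Cn$. Use the first bound in \eqref{eq:sphere} for $\kappa_3,\kappa_4$ and the second one for the higher cumulants. For $3\leq k\leq10$ we obtain
\begin{equation}\label{eq:cum}
\begin{aligned}
\kappa_k(\theta^k)&=\cO(n^{-1}), &\qquad \kappa_k(\theta^{k-2})&=\cO(n^{-1/2})\quad(k\geq4),\\
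\kappa_k(\theta^{k-1})&=\cO(n^{-1/2}), &\kappa_k(\theta^{k-1})&=\cO(n^{-1})\quad(k\text{ even}).
\end{aligned}
\end{equation}
Since $\kappa_2(\theta)=\theta$, it follows that $M_1=T_\theta$, while $M_2-2\theta\theta^T$ and $M_3,\dots,M_8$ are $\cO(n^{-1/2})$. After contraction with $\theta$ on both sides, $M_1$, $M_2-2\theta\theta^T$ and $M_3,\dots,M_8$ are all $\cO(n^{-1})$.

\emph{Step 3: the remainder.} Fix $t>0$, let $f(t)=\bE e^{itY}$, and put
\[
r_j(\theta,x):=e^{it\langle\theta,x\rangle}-f(t)\sum_{k<j}(it)^kP_k(\theta,x).
\]
Then $\bE r_j(\theta,X)=0$ and $\nabla_xr_j=it\theta\,r_{j-1}$ for $j\geq1$. Take $b(\theta)$ of norm one in the dual of $L^p$ of the sphere, and let $g(x)=\bE_\theta[b\,r_9(\theta,x)]$. The derivatives of $g$ of order below $9$ are centred, and
\[
\nabla^9g(x)=(it)^9\,\bE_\theta\big[b\,e^{it\langle\theta,x\rangle}\theta^{\otimes9}\big].
\]
Testing against a unit tensor and using \eqref{eq:sphere}, we get $|\nabla^9g|\leq C_pt^9n^{-5/2}$. By \eqref{eq:iter}, $g(X)$ has $L^2$ norm at most $C_pt^9n^{-5/2}$. Since $b$ was arbitrary, every function $a$ not depending on $\theta$ satisfies
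\[
\bE[a(X)r_9(\theta,X)]=\cO\big(t^9n^{-5/2}(\bE|a(X)|^2)^{1/2}\big).
\]
Minkowski's inequality extends this to vector and matrix valued $a$. As $\bE|X|^4\leq Cn^2$, formula \eqref{eq:coef} yields
\begin{align}
\bE[Xe^{itY}]&=f(t)\sum_{k=1}^8\frac{(it)^k}{k!}\kappa_{k+1}(\theta^k)+\cO(t^9n^{-3/2}),\label{eq:F1}\\
\bE[(XX^T-I)e^{itY}]&=f(t)\sum_{k=1}^8\frac{(it)^k}{k!}M_k+\cO(t^9n^{-3/2}).\label{eq:F2}
\end{align}

\emph{Step 4: small $t$.} Contracting \eqref{eq:F1} with $i\theta$ gives $f'=-tf+fk_\theta+\cO(t^9n^{-3/2})$, where $k_\theta(t)=\cO((1+t)^8/n)$ by \eqref{eq:cum}. Therefore
\[
f(t)-e^{-t^2/2}=\int_0^te^{(s^2-t^2)/2}f(s)k_\theta(s)\,ds+\cO(t^{10}n^{-3/2}).
\]
Since $|f|\leq1$, the left side is $\cO(t(1+t)^9/n)$. Inserting this estimate of $f(s)$ into the integral, we get
\[
f(t)=e^{-t^2/2}+\cO(\Pi(t)/n),\qquad \Pi(t):=t(1+t)^{C}\big(e^{-t^2/2}+n^{-1/2}\big).
\]
Note that $\int_0^{\log n}\Pi(t)\,dt/t$ is bounded uniformly in $n$, for any fixed exponent.

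Each difference in \eqref{eq:E0}--\eqref{eq:E2} is the distribution function of a measure $\nu$ of total mass zero. We have $\bE[Ze^{itZ}]=ite^{-t^2/2}$ and $\bE[(Z^2-1)e^{itZ}]=-t^2e^{-t^2/2}$. Substitute the estimate of $f$ and the bounds of Step~2 into \eqref{eq:F1}, \eqref{eq:F2} and their contractions with $\theta$. After enlarging the exponent in $\Pi$, the Fourier transforms satisfy
\[
\hat\nu(t)=\cO(\Pi(t)/n)\ \text{ for \eqref{eq:E0}},\qquad \hat\nu(t)=\cO(\Pi(t)/\sqrt n)\ \text{ for \eqref{eq:E1} and \eqref{eq:E2}}.
\]
The imaginary part of the sum in \eqref{eq:F1} contains only cumulants of even order. Projecting onto $\theta^\perp$ and using the last bound in \eqref{eq:cum}, we also get
\begin{equation}\label{eq:sin}
\bE[U\sin tY]=\cO(\Pi(t)/n).
\end{equation}

\emph{Step 5: large $t$.} The function $J(s)=\bE_\theta e^{is\theta_1}$ satisfies $|J(t\sqrt n)|\leq5e^{-t^2/2}+4e^{-n/12}$ for all real $t$ \cite[(3.1)]{BCG20}. Since $\bE|X-X'|^2=2n$, concentration gives $\bP[|X-X'|^2\leq n]\leq Ce^{-c\sqrt n}$. Hence, by the Cauchy--Schwarz inequality,
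\[
\bE_\theta\big|\bE[a(X)e^{itY}]\big|^2=\bE\big[\langle a(X),a(X')\rangle J(t|X-X'|)\big]\leq C\,\bE|a(X)|^2\big(e^{-t^2/2}+e^{-c\sqrt n}\big).
\]
We apply this to $1$, $X$ and $XX^T-I$, for which $|\bE[a(X)e^{itY}]|\leq Cn$ for every $\theta$. It follows that $f(t)$, $\bE[U\sin tY]$ and all the transforms $\hat\nu(t)$ are $\cO(n^{-20})$, uniformly in $t\geq\log n$.

\emph{Step 6: inversion.} Let $\zeta=n^{-12}$. By Fourier inversion, the distribution function of $\nu$ convolved with the law of $\zeta Z$ is bounded in norm by
\[
\frac1\pi\int_0^\infty|\hat\nu(t)|\,e^{-\zeta^2t^2/2}\,\frac{dt}t .
\]
By Steps 4 and 5, this integral has the order claimed in \eqref{eq:E0}--\eqref{eq:E2}. It remains to remove the convolution. It changes the normal terms by $O(\zeta)$. The density of $Y+\zeta Z$ is at most $\int_0^\infty|f(t)|e^{-\zeta^2t^2/2}dt=\cO(\log n)$. So the probability that $1_{\{Y\leq x\}}\neq1_{\{Y+\zeta Z\leq x\}}$ is at most
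\[
\sup_x\bP\big[|Y+\zeta Z-x|\leq\sqrt\zeta\,\big]+\bP\big[|Z|>\zeta^{-1/2}\big]=\cO(n^{-6}\log n).
\]
By the Cauchy--Schwarz inequality, the terms involving $X$ or $Y$ change by $\cO(n^{-2}\sqrt{\log n})$. This proves \eqref{eq:E0}--\eqref{eq:E2}. Finally, \eqref{eq:E3} follows from \eqref{eq:sin}, Step~5 and the formula $\chi(y)=\frac2\pi\int_0^\infty t^{-2}\sin(zt)\sin(ty)\,dt$.
\end{proof}

We can now give a substitute for the conditional covariance formula of \cite[Lemma~1]{JP16}. It has one new term, $m_iT_\theta$.

\begin{lemma}\label{lm:cov}
Assume {\rm(A1)}. There is $R=\cO(1)$ such that $\big||T_\theta|-\sqrt{\beta/n}\big|\leq R/\sqrt n$ and, for all $\bq\in\cQ$ and $i=1,2,3$,
\begin{gather}
\big|\Cov[X\mid B_i]-I-(v_i(\bq)-1)\theta\theta^T-m_i(\bq)T_\theta\big|\leq\frac R{\sqrt n},\label{eq:cov}\\
|\bq-\bq_*|\leq C\Delta_Y(\bq)+\frac Rn,\qquad \sqrt{\frac\beta n}\leq C\Delta_F(\bq)+\frac R{\sqrt n}.\label{eq:lower}
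\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:cov}]
The function $\theta\mapsto|T_\theta|$ is $2L$-Lipschitz and has mean square $\beta/n$. So the first claim follows from concentration on the sphere.

Let $x$ be a threshold of the split, and let $u=\bP[Y\leq x]\in[\delta,1-\delta]$. By \eqref{eq:E0}, $|\Phi(x)-u|\leq R/n$. The functions $s\mapsto\bE[Z^l;\Phi(Z)\leq s]$ are bounded on $[0,1]$ and Lipschitz on $[\delta/2,1-\delta/2]$. Hence in \eqref{eq:E0}--\eqref{eq:E2} we may replace the event $Z\leq x$ by $\Phi(Z)\leq u$. Take differences, divide by $\bP[B_i]\geq\delta$, and use
\[
\Cov[X\mid B_i]=I+\bE[XX^T-I\mid B_i]-\bE[X\mid B_i]\,\bE[X\mid B_i]^T,\qquad \big|\bE[X\mid B_i]\big|\leq\delta^{-1/2}.
\]
This gives \eqref{eq:cov}. In the same way $|\Var[Y\mid B_i]-v_i(\bq)|\leq R/n$, and Lemma~\ref{lm:normal} gives the first part of \eqref{eq:lower}. Comparing the outer groups in \eqref{eq:cov}, we get
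\[
(m_3-m_1)|T_\theta|\leq\Delta_F(\bq)+|v_3-v_1|+R/\sqrt n\leq2\Delta_F(\bq)+R/\sqrt n .
\]
Since $m_3-m_1\geq c$ on $\cQ$, the second part follows.
\end{proof}

A small correction moves only those members of the population who are close to a threshold. So we need to know that a hyperplane section of the population is rich enough, and this is where (A2) enters. Fix $\theta$, identify $\theta^\perp$ with $\bR^{n-1}$, and write $X=(Y,U)$. Put
\[
\rho_y(du):=\rho(y,u)\,du,\qquad\bar\rho(u):=\sup_y\big(\rho(y,u)+|\partial_y\rho(y,u)|\big).
\]
Let $\cH$ be the Euclidean space of triples formed by a number, a vector in $\bR^{n-1}$ and a symmetric matrix of order $n-1$. Define $\Psi(u):=(1,u,uu^T-I)\in\cH$ and $Q_\alpha(u):=\langle\alpha,\Psi(u)\rangle$ for $\alpha\in\cH$.

\begin{lemma}\label{lm:slice}
Assume {\rm(A1)} and {\rm(A2)}. For all $\theta$, $y$ and $\alpha\in\cH$:
\begin{enumerate}
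\item[(i)] $\int(|Q_\alpha|^p+|\nabla Q_\alpha|^p)\,\bar\rho\,du\leq C_p|\alpha|^p$ for $p\geq1$;
\item[(ii)] if $\rho_y$ has mass at least $1/5$, then $\int Q_\alpha^2\,d\rho_y\geq c|\alpha|^2$;
\item[(iii)] if $g$ is smooth and $g,\nabla g$ have polynomial growth, then for $\omega>0$
\[
\Big|\int g(u)\cos(\omega u_1)\,d\rho_y\Big|\leq\frac C\omega\Big(\int(g^2+|\nabla g|^2)\,d\rho_y\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:slice}]
By (A2), $\rho(x)e^{-s\partial_yV(x)}\leq e^{Ks^2/2}\rho(x+s\theta)$. Hence $\bE e^{-s\partial_yV(X)}\leq e^{Ks^2/2}$ for all real $s$. For almost every $u$,
\[
\bar\rho(u)\leq\int(|\partial_y\rho|+|\partial_y^2\rho|)\,dy\leq\int\big(|\partial_yV|+K+(\partial_yV)^2\big)\rho\,dy .
\]
Thus $\int|g|\bar\rho\,du\leq C(\bE g(U)^2)^{1/2}$ for all $g$. Write $\alpha=(a,b,M)$. The function $|Mu|$ is $|M|$-Lipschitz and $\bE|MU|^2=|M|^2$. By \eqref{eq:Lp}, all $L^p$ norms of $\nabla Q_\alpha(U)=b+2MU$, and then of $Q_\alpha(U)$, are at most $C_p|\alpha|$. This proves (i). In particular $\rho_y$ has bounded mass and all moments. As $\nabla V$ grows at most linearly, the integrations by parts below are justified.

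For (ii), let $\bE_y$ and $\Var_y$ refer to the normalised measure $\rho_y$. Take derivatives in $u$ only, and let $DQ=\langle\nabla V,\nabla Q\rangle-\tr\nabla^2Q$. For a polynomial $Q$ of degree at most two, integration by parts gives
\[
\bE_yDQ=0,\qquad\bE_y[Q\,DQ]=\bE_y|\nabla Q|^2,\qquad\bE_y(DQ)^2=|\nabla^2Q|^2+\bE_y\langle\nabla^2V\,\nabla Q,\nabla Q\rangle .
\]
Consequently
\[
(\bE_y|\nabla Q|^2)^2\leq\Var_yQ\cdot\big(|\nabla^2Q|^2+K\,\bE_y|\nabla Q|^2\big).
\]
For affine $Q$ this reads $|\nabla Q|^2\leq K\Var_yQ$. Applied to the partial derivatives of $Q_\alpha$, it gives $|\nabla^2Q_\alpha|^2=4|M|^2\leq K\,\bE_y|\nabla Q_\alpha|^2$. The last display then yields $\bE_y|\nabla Q_\alpha|^2\leq2K\Var_yQ_\alpha$. So $|M|$ and $|\bE_y\nabla Q_\alpha|$ are at most $C(\bE_yQ_\alpha^2)^{1/2}$. By (i) and the assumption on the mass, $|\bE_y\Psi|\leq C$. The same bound therefore holds for $b=\bE_y\nabla Q_\alpha-2M\,\bE_yu$, and then for $a=\bE_yQ_\alpha-\langle(0,b,M),\bE_y\Psi\rangle$.

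For (iii), integrate by parts in $u_1$ and use $\int(\partial_{u_1}V)^2d\rho_y=\int\partial_{u_1}^2V\,d\rho_y\leq C$.
\end{proof}

The last lemma turns approximate balance into exact balance. The natural attempt is to bend the two separating hyperplanes by quadratic functions, which gives as many unknowns as equations. However, rotating the benchmark preserves the balance of a normal vector, so the linearised system has an $(n-1)$-dimensional kernel, and $n-1$ equations cannot be solved at first order. We solve them at second order, by adding a ripple of variable amplitude to one hyperplane. The extra precision in \eqref{eq:E3} keeps the ripple as small as the rest of the correction.

\begin{lemma}\label{lm:correct}
Assume {\rm(A1)} and {\rm(A2)}. There is $\eps_0>0$, depending only on $L$ and $K$, with the following property. Let $0<\eps\leq\eps_0$, and let $\theta$ be such that $|\bE[U\chi(Y)]|\leq\eps^2$ and, for all $x$ and $l=0,1,2$, each of
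\[
\bE[Y^l;Y\leq x]-\bE[Z^l;Z\leq x],\quad\bE[U;Y\leq x],\quad\bE[YU;Y\leq x],\quad\bE[UU^T-I;Y\leq x]
\]
has norm at most $\eps$. Then there is a smooth $h$ with $\sup|h|+(\bE|\nabla h(X)|^2)^{1/2}\leq C\eps$ such that $Y+h(X)$ achieves global balance at a ratio in $\cQ$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:correct}]
Let $\eta>0$ be a small constant, to be fixed in Step~4. Until then, no implied constant depends on $\eta$. Set
\[
\eps_0=\eta^4,\qquad\tau=\eps/\eta^2\leq\eta^2,\qquad\omega=\eta^{-2},\qquad y_1=-z,\quad y_2=z,\quad q=q_* .
\]
Integrals with values in $\cH$ or $\bR^{n-1}$ are estimated by testing against a unit vector, and then using H\"older's inequality and Lemma~\ref{lm:slice}. In this way no factor depending on $n$ appears.

\emph{Step 1: a family of splits.} By Lemma~\ref{lm:slice}(i), $\tau^{-1}\bE[\Psi(U);y_j<Y\leq y_j+\tau]=\int\Psi\,d\rho_{y_j}+O(\tau)$. So the hypothesis gives
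\begin{equation}\label{eq:slicemean}
\int d\rho_{y_j}=\phi(z)+O(\eta^2),\qquad\int u\,d\rho_{y_j}=O(\eta^2).
\end{equation}
Since $\phi(z)>1/4$, Lemma~\ref{lm:slice} shows that for small $\eta$ the operators $\Gamma_j:=\int\Psi\otimes\Psi\,d\rho_{y_j}$ on $\cH$ have spectrum in $[c,C]$. The same holds for the diagonal block $\Gamma:=\int uu^Td\rho_{y_1}$.

For $\xi=(\alpha_1,\alpha_2,\lambda)\in\cH\times\cH\times\bR^{n-1}$ with $|\xi|\leq\eta$, put
\[
g_1(u)=\tau\big[\sin Q_{\alpha_1}(u)+\cos(\omega u_1)\,(1+\sin\langle\lambda,u\rangle)\big],\qquad g_2(u)=\tau\sin Q_{\alpha_2}(u).
\]
Let $H_j=\{Y\leq y_j+g_j(U)\}$. As $|g_j|\leq3\tau$, we have $H_1\subset H_2$. Our groups are $A_1=H_1$, $A_2=H_2\setminus H_1$ and $A_3=H_2^c$. Write
\[
\Cov[X\mid A_i]=\begin{pmatrix}\sigma_i&d_i^T\\ d_i&\Sigma_i\end{pmatrix},\qquad\Gamma_j\alpha_j=(a_j,b_j,N_j)\in\cH .
\]

\emph{Step 2: first order.} For $l=0,1,2$, the difference between $\bE[Y^l\Psi(U);H_j]$ and $\bE[Y^l\Psi(U);Y\leq y_j]$ is
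\[
\int\Psi(u)\int_{y_j}^{y_j+g_j(u)}y^l\rho(y,u)\,dy\,du=y_j^l\int g_j\Psi\,d\rho_{y_j}+O(\tau^2)=\tau y_j^l\,\Gamma_j\alpha_j+O(\tau\eta^2).
\]
In the last equality we used $|\sin s-s|\leq s^2$, and Lemma~\ref{lm:slice}(iii) for the ripple. Recall that $\eps=\tau\eta^2$. Up to errors $O(\tau\eta^2)$ we thus have
\begin{equation}\label{eq:first}
\begin{gathered}
\bE[Y^l;H_j]=\bE[Z^l;Z\leq y_j]+\tau y_j^la_j,\\
\bE[U;H_j]=\tau b_j,\qquad\bE[YU;H_j]=\tau y_jb_j,\qquad\bE[UU^T-I;H_j]=\tau N_j .
\end{gathered}
\end{equation}
Over the whole space these moments equal $\bE Z^l,0,0,0$. The first line of \eqref{eq:first} agrees, up to $O(\tau^2)$, with the moments of the normal split at the ratio $(q+\tau a_1,q-\tau a_2)$. Therefore, again up to $O(\tau\eta^2)$,
\begin{equation}\label{eq:lin}
\begin{aligned}
(\sigma_1-\sigma_2,\ \sigma_3-\sigma_2)&=\tau F'(\bq_*)(a_1,-a_2),\\
(d_1,d_3)&=\tau\,\frac{m-z}q\,(b_1,b_2),\\
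(\Sigma_1-\Sigma_2,\ \Sigma_3-\Sigma_2)&=\tau\Big(\frac{N_1}q-\frac{N_2-N_1}{1-2q},\ -\frac{N_2}q-\frac{N_2-N_1}{1-2q}\Big).
\end{aligned}
\end{equation}
Each right side is $\tau$ times a fixed invertible $2\times2$ matrix acting on a pair of unknowns. For the first line this is Lemma~\ref{lm:normal}, and for the second it holds because $m>z$. In the third line the determinant is $-q^{-2}(1-2q)^{-1}$.

\emph{Step 3: second order.} It remains to control $d_2$. Let $(p_1,p_2,p_3)=(q,1-2q,q)$ and $(m_1,m_2,m_3)=(-m,0,m)$. By \eqref{eq:first}, the quantities $\bP[A_i]-p_i$, $\bE[Y\mid A_i]-m_i$, $\bE[U;A_i]$ and $\bE[YU;A_i]$ are all $O(\tau\eta)$. Hence $d_i=\bE[(Y-m_i)U;A_i]/p_i+O(\tau^2\eta^2)$, and
\[
d_1-2d_2+d_3=\sum_{i=1}^3\bE[k_i(Y)U;A_i]+O(\tau^2\eta^2),
\]
where $k_1(y)=(y+m)/q$, $k_2(y)=-2y/(1-2q)$ and $k_3(y)=(y-m)/q$. With $\gamma=1/(q(1-2q))$, identity \eqref{eq:m} gives
\[
k_1(y)-k_2(y)=\gamma(y-y_1),\qquad k_3(y)-k_2(y)=\gamma(y-y_2).
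\]
For the flat split at $y_1,y_2$, the three functions $k_i$ combine to $y/q-\gamma\chi(y)$. Since $\bE[YU]=0$, the sum for the flat split is $-\gamma\bE[U\chi(Y)]=O(\eps^2)$. Moving the two boundaries adds
\[
\gamma\sum_{j=1}^2(-1)^{j-1}\int u\int_{y_j}^{y_j+g_j(u)}(y-y_j)\rho(y,u)\,dy\,du
=\frac\gamma2\Big(\int ug_1^2\,d\rho_{y_1}-\int ug_2^2\,d\rho_{y_2}\Big)+O(\tau^3).
\]
Expand the squares, using $2\cos^2s=1+\cos2s$. The terms with $\sin^2Q_{\alpha_j}$ contribute $O(\tau^2\eta^2)$. So do the terms with $\cos(\omega u_1)$ or $\cos(2\omega u_1)$, by Lemma~\ref{lm:slice}(iii). What is left is
\[
\frac{\gamma\tau^2}4\int u\,(1+\sin\langle\lambda,u\rangle)^2\,d\rho_{y_1}.
\]
Since $(1+\sin s)^2=1+2s+O(s^2)$, formula \eqref{eq:slicemean} gives
\begin{equation}\label{eq:second}
d_1-2d_2+d_3=\tau^2\Big(\frac\gamma2\,\Gamma\lambda+O(\eta^2)\Big).
\end{equation}

\emph{Step 4: a fixed point.} Let $\mathcal F(\xi)$ consist of the left sides of \eqref{eq:lin} divided by $\tau$ and the left side of \eqref{eq:second} divided by $\tau^2$. This map is continuous, and we have shown that
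\[
\mathcal F(\xi)=\mathcal L\xi+O(\eta^2),\qquad|\xi|\leq\eta,
\]
where $\mathcal L$ is a linear isomorphism with $\|\mathcal L^{-1}\|_{\op}\leq C$. Thus $\xi\mapsto\xi-\mathcal L^{-1}\mathcal F(\xi)$ sends the ball of radius $\eta$ into the ball of radius $C\eta^2$. Fix $\eta$ so small that $C\eta\leq1$. Brouwer's theorem gives $\xi$ with $\mathcal F(\xi)=0$. For this $\xi$,
\[
\sigma_1=\sigma_2=\sigma_3,\qquad d_1=d_2=d_3=0,\qquad\Sigma_1=\Sigma_2=\Sigma_3 .
\]
The ratio is $\bq_*+O(\tau)$, which lies in $\cQ$ for small $\eta$.

\emph{Step 5: the benchmark.} Let $\psi(s)=\frac12(1-\sin\frac{\pi s}{2z})$, and define $S=S(y,u)$ by
\[
y=S+\psi(S)g_1(u)+(1-\psi(S))g_2(u).
\]
The right side has derivative $1+O(\tau)$ in $S$, so $S$ is well defined and smooth. As $\psi(y_1)=1$ and $\psi(y_2)=0$, we have $\{S\leq y_j\}=H_j$. The function $h=S-y$ satisfies $|h|\leq3\tau$ and $|\nabla h|\leq C(\tau+|\nabla g_1|+|\nabla g_2|)$. The last bound has $L^2$ norm $O(\tau\omega)$. Since $\eta$ is now a constant, both $\tau$ and $\tau\omega$ are $O(\eps)$.
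\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
We start with (b). Since $\beta/n\leq4L^2$, we may assume that $w\leq1$. Let $S$ be the corrected benchmark, with thresholds $s_j$. Since
\[
\{Y\leq s_j-w\}\subset\{S\leq s_j\}\subset\{Y\leq s_j+w\},
\]
the thresholds $x_j$ of $Y$ at the same ratio satisfy $|x_j-s_j|\leq w$. By Chebyshev's inequality, $|x_j|\leq\delta^{-1/2}$. The variable $D_j=1_{\{S\leq s_j\}}-1_{\{Y\leq x_j\}}$ has mean zero and vanishes when $|Y-x_j|>2w$. Lemma~\ref{lm:slice}(i) gives, for $l=0,1,2$,
\[
\bE[Y^l\Psi(U)D_j]=O(w),\qquad\bE[Y^lD_j]=\bE[(Y^l-x_j^l)D_j]=O(w^2).
\]
The groups of $S$ are balanced and have the same probabilities as the groups $B_i$. Hence
\begin{equation}\label{eq:w}
\Delta_F(\bq)\leq Cw,\qquad\Delta_Y(\bq)\leq Cw^2,
\end{equation}
and (b) follows from \eqref{eq:lower}.

For (a), take the blocks of \eqref{eq:E1} and \eqref{eq:E2} that involve $U$, and bound $|T_\theta|$ by Lemma~\ref{lm:cov}. Together with \eqref{eq:E0} and \eqref{eq:E3}, this shows that the moment hypotheses of Lemma~\ref{lm:correct} hold with $\eps=R_0\eps_n$, where $1\leq R_0=\cO(1)$. If $\eps\leq\eps_0$, the lemma provides $h$, with $w\leq CR_0\eps_n$. We may assume that $R_0$ dominates the function in (b), and then $|\bq-\bq_*|\leq CR_0^2\eps_n^2$. It remains to take for $R$ a large constant multiple of $R_0$.
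\end{proof}

\begin{remark}
For a normal vector, $\beta=0$ and all errors in Lemma~\ref{lm:moments} vanish. Theorem~\ref{th:1} then holds with $R=0$ and $h=0$. In this case part (a), together with part (b) for $w=0$, is the theorem of \cite{JP16} for ratios in $\cQ$.
\end{remark}

\begin{remark}\label{rem:class}
Assumptions (A1) and (A2) hold with dimension-free constants in each of the following cases.
\begin{enumerate}
\item The coordinates are independent and satisfy them with common constants, as logistic coordinates do.
\item The eigenvalues of $\nabla^2V$ lie in $[1/L,K]$. Here (A1) follows from the Brascamp--Lieb inequality.
\item $X=\sqrt{1-s}\,X_0+\sqrt s\,G$, where $X_0$ is any standardised log-concave vector, $G$ is independent standard normal noise and $s\in(0,1]$ is fixed.
\end{enumerate}
In the third case $X$ is log-concave and the eigenvalues of $\nabla^2V$ lie in $[0,1/s]$. By the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem~1.1]{BKL26}, every standardised log-concave vector satisfies (A1) with a universal $L$. We use this result only to supply examples.
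\end{remark}

\section{Equilibrium for linear benchmarks}\label{S:linear}

If no correction is allowed, exact balance is lost in general. The size of the loss can be found without (A2). By \cite{BKL26}, the next theorem applies to all log-concave populations, with constants depending only on $\delta$ and on the moment order $p$.

\begin{theorem}\label{th:2}
Let $X$ satisfy {\rm(A1)}. Then
\[
\Delta_F(\bq_*)=2m\sqrt{\frac\beta n}+\cO(n^{-1/2}),\qquad
\Delta_{\op}(\bq_*)=2m\|T_\theta\|_{\op}+\cO(n^{-1/2})=\cO\Big(\sqrt{\frac{\log n}n}\Big).
\]
Moreover, there is $R=\cO(1)$ such that $|\bq-\bq_*|\leq C\Delta_{\op}(\bq)+R/n$ for all $\bq\in\cQ$.
\end{theorem}

\begin{proof}
At $\bq_*$ the variances $v_i$ coincide and the means are $-m,0,m$. So everything except the bound on $\|T_\theta\|_{\op}$ follows from Lemma~\ref{lm:cov}. Let $T_i=\bE[X_iXX^T]$. For a unit vector $e$ we have $\sum_i|T_ie|^2=|T_e|^2\leq4L^2$, that is, $\|\sum_iT_i^2\|_{\op}\leq4L^2$. For a standard normal vector $G$, the inequality for matrix Gaussian series \cite[Theorem~1.2]{Tro12} then bounds the probability that $\|\sum_iG_iT_i\|_{\op}\geq r$ by $2n\,e^{-r^2/(8L^2)}$. Integrating this bound and writing $G=|G|\theta$ gives $\|T_\theta\|_{\op}=\cO(\sqrt{(\log n)/n})$.
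\end{proof}

Thus, for a typical linear benchmark, the 20/60/20 split always balances the population approximately in the operator norm. It does so in the Frobenius norm if and only if $\beta=o(n)$. The restriction to typical directions is necessary: for the uniform distribution on a cube, a coordinate benchmark is balanced at $\bq=(1/3,1/3)$.

\section{Limits of the principle}\label{S:examples}

We end with three examples, in which $n\to\infty$ and all ratios lie in $\cQ$.

\emph{Approximate balance does not imply exact balance.} Let the coordinates of $X$ be independent copies of $(W-1+Z)/\sqrt2$, where $W$ is standard exponential and independent of $Z$. Both assumptions hold, $T_\theta=2^{-1/2}\operatorname{diag}(\theta)$ and $\beta=n/2$. Since $\max_i|\theta_i|\sim\sqrt{2(\log n)/n}$ in probability, Theorem~\ref{th:2} gives $\Delta_{\op}(\bq_*)\sim2m\sqrt{(\log n)/n}$ in probability. So the logarithm in that theorem is needed. Although this imbalance vanishes, Theorem~\ref{th:1}(b) shows that for most directions every balancing correction has size at least $c$.

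\emph{The order $n^{-1/2}$ is attained when $\beta=0$.} Let $X_0=(Y_0,U_0)$ be uniform on the centred ball of radius $\sqrt{n+2}$. It is standardised and satisfies (A1) with a universal constant \cite{Bob03}. Given $Y_0$, the vector $U_0$ is centred with covariance matrix
\begin{equation}\label{eq:ball}
\frac{n+2-Y_0^2}{n+1}\,I .
\end{equation}
Let $X=(X_0+G)/\sqrt2$, with $G$ as in Remark~\ref{rem:class}. Both assumptions hold, $\beta=0$, and all directions are equivalent. Suppose that corrections of size $w\to0$ achieve global balance. Then $\bq\to\bq_*$ by Theorem~\ref{th:1}(b). The pair $(Y_0,Y)$ converges, with all moments, to a standardised normal pair with correlation $2^{-1/2}$. Hence $\bE[Y_0^2\mid B_1]-\bE[Y_0^2\mid B_2]\to m^2/2$. By \eqref{eq:ball}, $\Delta_F(\bq)\geq(m^2/4+o(1))\,n^{-1/2}$, and \eqref{eq:w} gives $w\geq cn^{-1/2}$. In view of Theorem~\ref{th:1}(b), neither term of $1+\beta$ can be dropped from the size of the correction.

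\emph{Assumption {\rm(A2)} cannot be omitted.} Take $X=X_0$, and suppose again that corrections of size $w\to0$ achieve global balance, with groups $A_i$. Since $Y$ is asymptotically normal, $\bP[A_i\triangle B_i]\to0$. So $\Delta_Y(\bq)\to0$, and $\bq\to\bq_*$ by \eqref{eq:lower}. We have $\Var|X|^2=4n/(n+4)\leq4$ and
\[
\tr\Cov[X\mid A_i]=n+\bE\big[|X|^2-n\mid A_i\big]-\big|\bE[X\mid A_i]\big|^2 .
\]
By the Cauchy--Schwarz inequality, this trace changes by $o(1)$ when $A_i$ is replaced by $B_i$. But \eqref{eq:ball} gives $\tr\Cov[X\mid B_2]-\tr\Cov[X\mid B_1]\to m^2$, a contradiction. So the ball, which is symmetric and log-concave, cannot be balanced by a vanishing correction. By Theorem~\ref{th:1}, any fixed amount of normal noise makes this possible.

\end{document}
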